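# Learning symmetric causal independence models with a single recurrence

Claude

*Autonomous unpublished manuscript*

**Abstract** In a symmetric causal independence model, the effect depends on the number of hidden variables that are true. Jurgelenaite and Heskes derived an EM algorithm for these models whose E-step takes quadratic time per data sample. In this paper, we give a shorter proof of their result. Earlier arguments first build Poisson binomial distributions and then invert that computation or combine it with a second pass. We use one recurrence, which sums out a hidden variable by averaging adjacent entries of a table. Applied to half of the variables at a time, it gives the whole E-step in quadratic time and linear memory. We also prove that the log-likelihood of the noisy OR and noisy AND models has only global maxima, by an elementary argument that covers the boundary of the parameter space.

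**Keywords** Bayesian networks · Causal independence · EM algorithm · Divide and conquer

## 1 Introduction

A node of a Bayesian network with $n$ binary parents has a probability table of exponential size. Causal independence models, such as the noisy OR (Pearl 1988), replace this table by one parameter per cause and a deterministic interaction function. Since the contributions of the individual causes are usually hidden, the parameters are commonly learned by the *expectation-maximization* (EM) algorithm (Dempster et al. 1977).

Jurgelenaite and Heskes (2008) showed that this is tractable for every symmetric Boolean interaction function. Their main result consists of a closed-form M-step, a formula for the E-step, and a quadratic bound on the cost of evaluating that formula (their (13), (18) and Appendix). We state it as Theorem 1. They also showed that every stationary point of the log-likelihood is a global maximum for the noisy OR and noisy AND models, and that this fails in general.

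The difficulty in the main result is that the E-step needs $n$ posterior probabilities, each of which takes quadratic time by the usual recursion. Several ways to share the work are known. Jurgelenaite and Heskes compute the distribution of the number of true hidden variables and remove each variable from it by inverting the recursion. Tarlow et al. (2012), building on Gail et al. (1981) and Barlow and Heidtmann (1984), introduce partial counts as auxiliary variables and pass messages in both directions along a chain or a tree. In each case, one computation produces distributions of counts and a different one extracts the posteriors.

We show that the distributions of counts are not needed. Summing out a hidden variable turns a symmetric function into a symmetric function of the remaining variables. To obtain the posteriors in one half of the variables, it is therefore enough to sum out the other half and recurse.

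Both ingredients have a history. The summation step is de Casteljau's recurrence for symmetric multiaffine functions (see Ramshaw 1989), and it is also the backward step on the chain. Halving is a familiar device for leave-one-out computations; Joulani et al. (2015) use the same schedule for cross-validation. The closest earlier work is that of Tarlow et al., whose downward messages are the tables used below. Our contribution is to combine the two ingredients so that these tables are obtained without an upward pass.

Section 2 fixes the notation, and Sect. 3 proves the main result. Section 4 treats the maxima of the log-likelihood. We compare the proof with earlier ones in Sect. 5 and conclude in Sect. 6. The Appendix adds a bound on roundoff error. None of the proofs relies on a result from the cited papers.

## 2 Symmetric causal independence models

The model has causes $C_1,\ldots,C_n$, hidden variables $H_1,\ldots,H_n$ and an effect $E$, all with values in $\{0,1\}$. Its parameter is $\boldsymbol\theta\in[0,1]^n$. Given the causes $\mathbf c$, the hidden variables are independent, with

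$$\Pr(H_i=1\mid \mathbf c,\boldsymbol\theta)=p_i=c_i\theta_i .$$

A leak is represented by a cause that is always present. The effect is a *symmetric Boolean function* of the hidden variables, that is,

$$E=\gamma_{H_1+\cdots+H_n}$$

for known constants $\gamma_0,\ldots,\gamma_n\in\{0,1\}$. The *noisy OR* has $\gamma_s=1$ exactly when $s\ge1$, and the *noisy AND* has $\gamma_s=1$ exactly when $s=n$.

We write $\mathrm B(l;\mathbf p)$ for the *Poisson binomial* probability of exactly $l$ successes in independent trials with success probabilities $\mathbf p=(p_1,\ldots,p_n)$. The vector $\mathbf p_{\setminus k}$ is $\mathbf p$ without its $k$th entry. This notation serves only to state the result in its original form.

## 3 EM algorithm

### 3.1 Maximum likelihood and the main result

Given data samples $(\mathbf c^j,e^j)$, $j=1,\ldots,N$, the objective is the conditional log-likelihood

$$CLL(\boldsymbol\theta)=\sum_{j=1}^N\ln\Pr(e^j\mid\mathbf c^j,\boldsymbol\theta).$$

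Let $N_k=\sum_j c_k^j$. If $N_k=0$, then $\theta_k$ does not occur in the likelihood, and we leave it unchanged.

Suppose that the current estimate satisfies $CLL(\boldsymbol\theta)>-\infty$. Let $\mathbb E_j$ denote expectation over $\mathbf H$ given $e^j,\mathbf c^j,\boldsymbol\theta$. An EM iteration replaces $\boldsymbol\theta$ by a maximizer over $\boldsymbol\phi\in[0,1]^n$ of

$$Q(\boldsymbol\phi;\boldsymbol\theta)=\sum_{j=1}^N\mathbb E_j\ln\Pr(\mathbf H,e^j\mid\mathbf c^j,\boldsymbol\phi),$$

with the convention $0\ln0=0$. We write $w_k^j=\mathbb E_jH_k$ for the posterior probability that $H_k=1$, and drop the index $j$ when the sample is fixed.

**Theorem 1** (Jurgelenaite and Heskes 2008) *For every symmetric interaction function and every $\boldsymbol\theta\in[0,1]^n$ with $CLL(\boldsymbol\theta)>-\infty$, the following hold.*

(a) *The EM iteration is given by*

$$\theta_k'=\frac1{N_k}\sum_{j=1}^N w_k^j\qquad(N_k>0), \tag{1}$$

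*and $CLL(\boldsymbol\theta')\ge CLL(\boldsymbol\theta)$.*

(b) *For a data sample $(\mathbf c,e)$, put $g(s)=\gamma_s$ if $e=1$ and $g(s)=1-\gamma_s$ if $e=0$. Then*

$$w_k=\frac{p_k\sum_{l=0}^{n-1}\mathrm B(l;\mathbf p_{\setminus k})\,g(l+1)}{\sum_{l=0}^{n}\mathrm B(l;\mathbf p)\,g(l)}. \tag{2}$$

(c) *Let $n_*$ be the number of indices $i$ with $0<p_i<1$. Apart from $O(n)$ work to read the input and write the output, all of $w_1,\ldots,w_n$ can be computed in a total of $O(n_*^2)$ operations, using $O(n)$ memory.*

### 3.2 Maximization step

*Proof of (a)* A configuration $\mathbf h$ with positive posterior probability in sample $j$ produces the effect $e^j$ and has $h_k=0$ whenever $c_k^j=0$. For such a configuration,

$$\Pr(\mathbf h,e^j\mid\mathbf c^j,\boldsymbol\phi)=\prod_{k:\,c_k^j=1}\phi_k^{h_k}(1-\phi_k)^{1-h_k}.$$

Taking logarithms and expectations and summing over $j$, we get

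$$Q(\boldsymbol\phi;\boldsymbol\theta)=\sum_{k:\,N_k>0}N_k\bigl[\theta_k'\ln\phi_k+(1-\theta_k')\ln(1-\phi_k)\bigr].$$

On $(0,1)$, the derivative of the $k$th bracket has the sign of $\theta_k'-\phi_k$, so its unique maximizer is $\theta'_k$. By Jensen's inequality,

$$CLL(\boldsymbol\theta')-CLL(\boldsymbol\theta)\ \ge\ \sum_j\ln\mathbb E_j\frac{\Pr(\mathbf H,e^j\mid\mathbf c^j,\boldsymbol\theta')}{\Pr(\mathbf H,e^j\mid\mathbf c^j,\boldsymbol\theta)}\ \ge\ Q(\boldsymbol\theta';\boldsymbol\theta)-Q(\boldsymbol\theta;\boldsymbol\theta)\ \ge\ 0,$$

where the first step discards the configurations of posterior probability zero. □

### 3.3 Expectation step

Fix a sample $(\mathbf c,e)$, and let $\mathbb E$ denote expectation given $\mathbf c$ and $\boldsymbol\theta$ only. For $A\subseteq\{1,\ldots,n\}$, define the *table* of $A$ by

$$t_A(s)=\mathbb E\,g\Bigl(s+\sum_{i\notin A}H_i\Bigr),\qquad s=0,\ldots,|A|. \tag{3}$$

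This is the probability of the observed effect when the hidden variables in $A$ are held fixed, with $s$ of them true. We abbreviate $t_{\{k\}}$ to $t_k$.

*Proof of (b)* By independence and Bayes' rule,

$$w_k=\frac{p_k\,t_k(1)}{(1-p_k)\,t_k(0)+p_k\,t_k(1)}. \tag{4}$$

The numerator is $p_k\,\mathbb E\,g(1+\sum_{i\ne k}H_i)$, and the denominator is $\mathbb E\,g(\sum_iH_i)=\Pr(e\mid\mathbf c,\boldsymbol\theta)>0$. Writing out the two expectations gives (2). □

### 3.4 Cost of the expectation step

*Proof of (c)* For $i\in A$, conditioning on $H_i$ gives

$$t_{A\setminus\{i\}}(s)=(1-p_i)\,t_A(s)+p_i\,t_A(s+1),\qquad s=0,\ldots,|A|-1. \tag{5}$$

Thus an index can be removed from $A$ at the cost of $|A|$ weighted averages.

We claim that, given $t_A$ with $|A|=m\ge1$, all tables $t_k$ with $k\in A$ can be obtained with at most $2m^2-1$ averages. For $m=1$ there is nothing to compute. Otherwise, split $A$ into halves of sizes $a=\lfloor m/2\rfloor$ and $b=\lceil m/2\rceil$. Obtain the table of each half from $t_A$ by removing the indices of the other half, and recurse. The $m$ removals cost at most $m^2$ averages. Since $2a^2+2b^2\le m^2+1$, induction bounds the total by

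$$m^2+(2a^2-1)+(2b^2-1)\le 2m^2-1 .$$

Each pending recursive call stores only its table and a working copy. The sizes halve from call to call, so the memory is $O(m)$.

If $p_k\in\{0,1\}$, then $H_k$ is constant and $w_k=p_k$. Let $A$ be the set of the other $n_*$ indices. By (3), its table is $t_A(s)=g(s+n_1)$, where $n_1$ counts the indices with $p_i=1$. If $A$ is nonempty, the claim and (4) give the remaining posteriors in $O(n_*^2)$ operations. □

This completes the proof of Theorem 1. The resulting iteration is as follows.

**Expectation step:** For each sample, halve repeatedly using (5), and evaluate (4) on the single-index tables.

**Maximization step:** Average the posteriors as in (1).

*Example 1* Let the effect occur when at least two of three hidden variables are true. Let $e=1$ and $\mathbf p=(\frac12,\frac13,\frac14)$, so that $t_{\{1,2,3\}}=(0,0,1,1)$. Removing index 3 gives $t_{\{1,2\}}=(0,\frac14,1)$, from which $t_1=(\frac1{12},\frac12)$ and $t_2=(\frac18,\frac58)$. Removing indices 1 and 2 from the initial table gives $t_3=(\frac16,\frac23)$. By (4), the posteriors are $\frac67,\frac57,\frac47$.

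## 4 Maxima of the log-likelihood function

### 4.1 Noisy OR and noisy AND

Jurgelenaite and Heskes (2008) pass to logarithmic coordinates, compute a Hessian matrix for each of the two models, and transfer stationary points between the coordinate systems. Logarithmic changes of variables are also used for cascade models (Myers and Leskovec 2010; Netrapalli and Sanghavi 2012). We keep this idea, but express it through geometric means, which remain defined on the boundary.

**Theorem 2** *In the noisy OR or noisy AND model, let $\boldsymbol\theta\in[0,1]^n$ satisfy $CLL(\boldsymbol\theta)>-\infty$. If $\boldsymbol\theta$ is a stationary point or a local maximum of $CLL$, then it is a global maximum.*

*Proof* Use the coordinates $x_i=1-\theta_i$ for OR and $x_i=\theta_i$ for AND. Every nonconstant factor of the likelihood $L(\mathbf x)$ then has the form $M(\mathbf x)$ or $1-M(\mathbf x)$, where $M$ is a product of coordinates.

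Suppose that $L(\mathbf x)>0$ and that $\mathbf x$ is not a global maximum. By continuity, $L(\mathbf y)>L(\mathbf x)$ for some $\mathbf y\in(0,1)^n$. For $0\le\lambda<1$, put $z_i(\lambda)=x_i^{1-\lambda}y_i^\lambda$. This is a smooth path in the cube starting at $\mathbf x$; coordinates with $x_i=0$ stay at zero.

With $a=M(\mathbf x)$ and $b=M(\mathbf y)$, we have $M(\mathbf z(\lambda))=a^{1-\lambda}b^\lambda$. The weighted inequality of arithmetic and geometric means, used twice, gives

$$1-a^{1-\lambda}b^\lambda\ \ge\ (1-\lambda)(1-a)+\lambda(1-b)\ \ge\ (1-a)^{1-\lambda}(1-b)^\lambda .$$

Multiplying over the samples and taking logarithms, we obtain

$$\ln L(\mathbf z(\lambda))\ \ge\ \ln L(\mathbf x)+\lambda\ln\frac{L(\mathbf y)}{L(\mathbf x)} .$$

Hence the log-likelihood has a positive right derivative along the path at $\lambda=0$. The point $\mathbf x$ is therefore neither stationary nor a local maximum. □

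In their analysis of the noisy AND, Jurgelenaite and Heskes take the probability of the effect to be $\prod_i\theta_i^{c_i}$, whereas the model of Sect. 2 gives $\prod_ic_i\theta_i$. The proof covers both conventions.

### 4.2 Other interaction functions

Theorem 2 does not extend to all symmetric functions. The following counterexample is due to Jurgelenaite and Heskes (2008); we verify it directly.

*Example 2* Let $n=3$, and let the effect occur when exactly one hidden variable is true. Take two samples: $\mathbf c=(1,1,1)$ with $e=1$, and $\mathbf c=(1,0,1)$ with $e=0$. With

$$a=\theta_1(1-\theta_3)+(1-\theta_1)\theta_3,\qquad b=(1-\theta_1)(1-\theta_3),$$

the likelihood is $L=[(1-\theta_2)a+\theta_2b](1-a)$. Near $\boldsymbol\theta^*=(\frac12,0,\frac12)$ we have $b<a$, and so

$$L\le a(1-a)\le\tfrac14=L(\boldsymbol\theta^*).$$

Thus $\boldsymbol\theta^*$ is a local maximum. It is not global, because $L(0,1,0)=1$. At $\boldsymbol\theta^*$ both samples have posteriors $(\frac12,0,\frac12)$, so it is also a fixed point of (1).

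## 5 Comparison with earlier proofs

Parts (a) and (b) of Theorem 1 are standard calculations, and the substance lies in part (c). Table 1 lists what each argument must derive to reach the single-index quantities to which Bayes' rule is applied.

**Table 1** Quadratic-time computations of the E-step. The chain and tree methods are as described by Tarlow et al. (2012, Sect. 6.1)

| Method | Computations to be justified | Memory |
|---|---|---|
| Jurgelenaite and Heskes | Poisson binomial recursion, its inversion for each variable, and the sums in (2) | $O(n)$ |
| Chain | Forward recursion, backward recursion, and their combination | $O(n^2)$ |
| Tree | Upward convolutions and downward convolutions | $O(n\log n)$ |
| Sect. 3.4 | Recurrence (5) | $O(n)$ |

The present proof has one family of quantities, (3), and one identity between them, (5). It requires neither an auxiliary graphical model nor the correctness of belief propagation. Since (5) contains no division, it is valid for all $p_i\in[0,1]$. The constant hidden variables are set aside only to replace $n$ by $n_*$ in the running time.

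The argument is also simpler numerically. Inverting the Poisson binomial recursion involves subtracting computed probabilities, and Jurgelenaite and Heskes recommend choosing its direction according to whether $p_k<\frac12$. Inariba (2026) proves an absolute error bound for this rule and notes that small probabilities can lose relative accuracy. Recurrence (5) adds nonnegative terms, so no such choice arises and a relative error bound is immediate (see the Appendix).

## 6 Discussion

We have derived the quadratic-time EM algorithm for symmetric causal independence models from the law of total probability and a halving argument. The proof applies to every symmetric Boolean function and every parameter vector of positive likelihood. Sections 3.3 and 3.4 apply unchanged to a random effect, with $g(s)$ the probability of the observed value given that $s$ hidden variables are true.

The gain is in simplicity, and we do not claim a better running time. For very large models, the tree method with fast Fourier transforms takes $O(n\log^2n)$ operations (Tarlow et al. 2012) and is asymptotically faster.

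## Appendix: Roundoff error

Assume that the $p_i$ are stored exactly, that no underflow occurs, and that each arithmetic operation multiplies its exact result by a factor in $[1-u,1+u]$, where $0<u<1$.

The initial table consists of zeros and ones and is exact. In one application of (5), each of the two nonnegative terms acquires at most three rounding factors: from forming $1-p_i$, from the product and from the sum. Every table $t_k$ is reached after $n_*-1$ removals, and the denominator of (4) is one further average. The denominator is therefore computed up to a factor between $(1-u)^{3n_*}$ and $(1+u)^{3n_*}$. The same holds for the numerator, even when the rounding of the final division is charged to it. Hence the computed posterior $\hat w_k$ satisfies

$$\Bigl(\frac{1-u}{1+u}\Bigr)^{3n_*}w_k\ \le\ \hat w_k\ \le\ \Bigl(\frac{1+u}{1-u}\Bigr)^{3n_*}w_k .$$

To first order in $u$, the relative error is at most $6n_*u$.

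## References

Barlow, R. E., & Heidtmann, K. D. (1984). Computing k-out-of-n system reliability. *IEEE Transactions on Reliability*, *33*, 322–323.

Dempster, A. P., Laird, N. M., & Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society, Series B*, *39*, 1–38.

Gail, M. H., Lubin, J. H., & Rubinstein, L. V. (1981). Likelihood calculations for matched case-control studies and survival studies with tied death times. *Biometrika*, *68*, 703–707.

Inariba, W. (2026). *Near-exact computation of Independent Chip Model placement probabilities for thousands of players*. arXiv:2610.06028.

Joulani, P., György, A., & Szepesvári, C. (2015). Fast cross-validation for incremental learning. In *Proceedings of the twenty-fourth international joint conference on artificial intelligence*. arXiv:1507.00066.

Jurgelenaite, R., & Heskes, T. (2008). Learning symmetric causal independence models. *Machine Learning*, *71*, 133–153.

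Myers, S. A., & Leskovec, J. (2010). On the convexity of latent social network inference. In *Advances in neural information processing systems 23*. arXiv:1010.5504.

Netrapalli, P., & Sanghavi, S. (2012). *Finding the graph of epidemic cascades*. arXiv:1202.1779.

Pearl, J. (1988). *Probabilistic reasoning in intelligent systems: networks of plausible inference*. San Mateo: Morgan Kaufmann.

Ramshaw, L. (1989). Blossoms are polar forms. *Computer Aided Geometric Design*, *6*, 323–358.

Tarlow, D., Swersky, K., Zemel, R. S., Adams, R. P., & Frey, B. J. (2012). Fast exact inference for recursive cardinality models. In *Proceedings of the twenty-eighth conference on uncertainty in artificial intelligence*. arXiv:1210.4899.
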